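# Making Short Work of Advertising Leakage: A Direct Approach to Attribute Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Hogan, Chator, Kaptchuk, Varia, and Devadas showed that an advertising ecosystem which is useful for a campaign cannot provide attribute privacy to that campaign's audience. Their proof passes through five hybrid games and four results from distribution testing. We replace it with two elementary lemmas: a private ecosystem retains an advertiser's distinguishing advantage up to twice the reporting error, and attribute privacy bounds this advantage by three times the privacy loss.

The proof uses no outside results, keeps the campaign size fixed, and does not require differential privacy. It also rules out a range of approximate privacy guarantees. We make precise the non-degeneracy conditions implicit in the original argument and show that the theorem is false without them.

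## 1 Introduction

Advertisers pay to learn which of their ads work. Proposals for private advertising preserve this service while restricting the data available to targeting and adding noise to performance reports. Yet an ad succeeds because of the people who see it, so even a noisy report says something about them.

Hogan et al. [7] formalized this concern. Their main result, Theorem 1, says that if targeting, engagement, and metrics are useful for a given campaign, and metrics is differentially private with $\epsilon<1$, then attribute privacy fails for some attribute of the audience.

**Where the leakage comes from.** We derive the theorem from two observations. First, the ads of a campaign share a target audience. The definition of useful targeting then forces them to be shown equally often, so private and non-private ecosystems have identically distributed raw scores. Second, conditioning independent users on *all* having an attribute, or on *none* having it, leaves them independent. Attribute privacy can therefore be used to move from one population to another, and three moves suffice.

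### 1.1 Our Contributions

- **A short proof of the leakage theorem.** Theorem 1 below covers arbitrary tests, attribution rules, and reporting mechanisms that meet the utility requirements. It gives a violation for every attribute that varies in the population. Appendices A–C contain the proof.
- **A direct bound for A/B tests.** Theorem 4 derives leakage from the utility conditions without assuming a non-private distinguisher. It allows competing campaigns and tests between two audiences. It is not needed for Theorem 1.
- **An account of the hypotheses.** The statement in [7] leaves its parameters unspecified. Section 5 supplies them, and Section 6 shows why the resulting conditions are needed.

## 2 Background on Advertising Leakage

### 2.1 The Existing Proof

The argument in [7] has two lemmas. The first assumes that an advertiser can distinguish two populations with advantage $2/3$ in a non-private ecosystem. It claims advantage $8/15$ in the private ecosystem for a larger campaign, using Hellinger bounds on sample complexity [1, 3] and a construction of private tests [2]. The second says that any positive advantage contradicts attribute privacy. There, privacy is taken to make the output independent of the population, so the conclusion concerns *perfect* privacy.

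We keep this division into two lemmas and replace both.

### 2.2 Related Work

Attribute privacy is due to Zhang, Ohrimenko, and Cummings [12], who build on the Pufferfish framework [10]. Dwork and Naor [6] and Kifer and Machanavajjhala [9] showed that utility is incompatible with preventing inference under arbitrary background knowledge. We borrow the idea behind the latter's no-free-lunch theorem: choose a prior that ties the secret to something the mechanism can detect. Here that prior must have independent, identically distributed records.

The all-or-none pair of secrets appears in [7, Section 3.3] as an informal worst case for sensitivity, although the proof there does not use it. The conclusion of our Lemma 3 is a form of distribution privacy [8], which Chen and Ohrimenko [4] study as an alternative to attribute privacy. Li [11] considers a different advertising channel, in which interactions expose individual identities. We know of no proof of the leakage theorem other than that in [7].

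## 3 Defining Privacy for an Audience

A user is a vector $x\in\{0,1\}^\ell$, and a dataset $X$ lists $n$ users. Let $S_i$ be the number of users with $x_i=1$. As in [7, Definition 3.1 and Appendix B], the secret is this count, and every distribution $\mathcal D$ over users gives a prior $\mathcal D^n$. We write $\eta$ for the attribute privacy parameter and reserve $\epsilon$ for differential privacy.

**Definition 3.1 (Attribute Privacy [12]).** A mechanism $\mathcal M$ is *$(\eta,\delta)$-attribute private for attribute $i$* if, for every $\mathcal D$, every set $T$ of outputs, and all counts $k,k'$ of positive probability under $X\sim\mathcal D^n$,
$$\Pr[\mathcal M(X)\in T\mid S_i=k]\le e^\eta\Pr[\mathcal M(X)\in T\mid S_i=k']+\delta .$$
*Perfect* attribute privacy is the case $\eta=\delta=0$.

Allowing sets of counts as secrets gives the same definition, by averaging.

Suppose a test of the output accepts with probability $P$ given $S_i=k$, and with probability $Q$ given $S_i=k'$. Averaging the definition over the test's coins gives $P\le e^\eta Q+\delta$ and $1-Q\le e^\eta(1-P)+\delta$. Adding these inequalities and using symmetry,
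$$|P-Q|\le\tau(\eta,\delta):=\frac{e^\eta-1+2\delta}{e^\eta+1}. \tag{1}$$
Note that $\tau(0,0)=0$, and that $\tau(\eta,\delta)<1$ whenever $\delta<1$.

## 4 Modeling the Ecosystem

We recall the model of [7]. Ads and target audiences are vectors in $\{0,1\}^\ell$. A *campaign* consists of one target audience $u$ and a set of ads. Registering it makes the *entry* $(u,a)$ active for each of its ads $a$.

The advertiser registers campaigns and issues a schedule of requests, each of which invokes one of four randomized functions for a user $x$:

1. **Browsing** $f_b$ selects a site from the user's features and history.
2. **Targeting** $f_t$ selects an active entry from the site and the filtered features $\rho(x)$.
3. **Engagement** $f_e$ maps the user, site, and ad to a conversion or to `None`.
4. **Attribution** $f_a$ turns the user's history into increments to the ads' scores.

Let $d$ denote the resulting raw scores. The advertiser receives the report $\mathcal M(X)=f_r(d)$ and applies a possibly randomized test $f_s$ with output in $\{0,1\}$.

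Following [7, Definition 5.4], $f_r$ and $f_s$ act on the data as a whole. If several reports are requested, $d$ lists the scores behind all of them, and the schedule does not depend on the noisy output. For a single report this is automatic, since the advertiser sees only acknowledgments beforehand.

A *non-private counterpart* $\mathcal M_0$ has the same schedule and the same $f_b,f_e,f_a$. It has its own targeting function, and its filter and reporting function are the identity.

## 5 The Conflict Between Privacy and Usefulness

### 5.1 Defining Utility

Let $\mathit{close}$ be a score that increases as its two arguments get nearer, and put $\Delta_x(v,v')=\mathit{close}(v,x)-\mathit{close}(v',x)$. The conditions of [7, Definitions 5.1–5.4] are as follows, with all parameters positive. For stateful functions they apply to every call.

**Targeting.** For every user $x$, site, and pair of active entries,
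$$\Pr[(u,a)\text{ is selected}]-\Pr[(u',a')\text{ is selected}]\ge\alpha_t\,\Delta_x(u,u'). \tag{2}$$

**Engagement.** For every user $x$, site, pair of ads, and conversion $c\neq\texttt{None}$,
$$\Pr[a\text{ yields }c]-\Pr[a'\text{ yields }c]\ge\alpha_e\,\Delta_x(a,a'). \tag{3}$$

**Attribution.** On a history containing both ads, $a$ outscores $a'$ with probability at least $\alpha_a$ times the left side of (3).

**Metrics.** For every $d$,
$$\bigl|\Pr[f_s(f_r(d))=1]-\Pr[f_s(d)=1]\bigr|<\alpha_r. \tag{4}$$

### 5.2 Formal Statement

For populations $\mathcal D_0,\mathcal D_1$, define
$$\varphi_{\mathcal M}(\mathcal D)=\Pr_{X\sim\mathcal D^n}[f_s(\mathcal M(X))=1],\qquad \mathsf{Adv}(\mathcal M)=|\varphi_{\mathcal M}(\mathcal D_1)-\varphi_{\mathcal M}(\mathcal D_0)|.$$
An adversary with advantage $p$ in the distinguishing game of [7] gives $\mathsf{Adv}\ge p$ once its coins are fixed optimally, because its guess depends on the execution only through the bit $f_s$.

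**Definition 5.1 (Useful for a Campaign).** Run an ecosystem and a non-private counterpart on a given campaign. The ecosystem is *useful for that campaign, with advantage $p>0$*, if:

1. the components of both satisfy Section 5.1;
2. $\mathsf{Adv}(\mathcal M_0)\ge p$ for some $\mathcal D_0,\mathcal D_1$ with the same support; and
3. $\alpha_r\le p/2$.

Items 2 and 3 are not printed in the theorem of [7], but its proof relies on them. Item 2, with $p=2/3$, is the hypothesis of the first lemma invoked there. Item 3 quantifies the step in the last game where reporting is said not to erase the difference between the populations. Section 6 shows that item 2 cannot be dropped and that the threshold in item 3 is optimal.

**Theorem 1.** *An ecosystem that is useful for a campaign violates perfect attribute privacy for some attribute of the audience. More precisely, if it is useful with advantage $p$, then it violates $(\eta,\delta)$-attribute privacy whenever*
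$$\tau(\eta,\delta)\le\frac{p-2\alpha_r}{3},$$
*and it does so for every attribute that takes both values on the support of $\mathcal D_0$.*

This holds for any reporting function satisfying (4), including the differentially private ones considered in [7]. We prove it from two lemmas.

**Lemma 2.** *On a given campaign, if both targeting functions satisfy (2) and $f_r$ satisfies (4), then $\mathsf{Adv}(\mathcal M)>\mathsf{Adv}(\mathcal M_0)-2\alpha_r$.*

**Lemma 3.** *Suppose attribute $i$ takes both values under each of $\mathcal D_0,\mathcal D_1$. If $\mathcal M$ is $(\eta,\delta)$-attribute private for $i$, then $\mathsf{Adv}(\mathcal M)\le3\tau(\eta,\delta)$.*

**Proof Sketch.** For Lemma 2, applying (2) in both directions makes targeting uniform on the campaign, so only the reporting error remains. For Lemma 3, we apply (1) to each link of the chain
$$\mathcal D_0\ \longrightarrow\ (\mathcal D_0\mid x_i=0)\ \longrightarrow\ (\mathcal D_1\mid x_i=1)\ \longrightarrow\ \mathcal D_1 .$$
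Full proofs are in Appendices A–C.

### 5.3 Campaign Size for A/B Tests

For A/B tests we can construct the distinguishable populations ourselves. Consider two active entries, labelled $0$ and $1$, with separate scores $d_0,d_1$. Any other campaigns may also be active.

- In a *content test*, the entries share an audience and have distinct ads $z_0,z_1$. Set $\alpha=\alpha_e$.
- In an *audience test*, they carry copies of one ad and have distinct audiences $z_0,z_1$. Set $\alpha=\alpha_t$.

Let $\kappa=\alpha\min_b\Delta_{z_b}(z_b,z_{1-b})>0$. We say that $f_s$ has *margin* $L\ge0$ if it outputs $b$ whenever $d_b-d_{1-b}>L$.

**Theorem 4.** *Consider either test in an ecosystem satisfying (2)–(4), where $f_s$ has margin $L$. Each user in turn receives one impression, and $d_b$ counts the conversions on entry $b$. Suppose that, for each $b$, a user with features $z_b$ is shown entry $b$ and converts with probability at least $r>0$, whatever happened earlier. Then $(\eta,\delta)$-attribute privacy for an attribute on which $z_0$ and $z_1$ differ requires*
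$$\tau(\eta,\delta)>1-2\alpha_r-2^{L+1}e^{-nr\kappa^2/4}.$$

The proof is in Appendix D. For a content test in a lone campaign of $m$ ads, (2) and (3) already give $r=\kappa/m$.

**Laplace reporting.** Add independent Laplace noise $N_0,N_1$ of scale $2/\epsilon$ to the two scores. This is $\epsilon$-differentially private with respect to one user's contribution [5]. Let $f_s$ accept with probability $\frac12+\frac{d_1-d_0}{2\sqrt n}$, truncated to $[0,1]$. This test has margin $\sqrt n$, and the noise changes its acceptance probability by at most
$$\frac{\mathbb E|N_1-N_0|}{2\sqrt n}<\frac{2}{\epsilon\sqrt n}=:\alpha_r.$$
The bound in Theorem 4 tends to $1$. Thus, for any fixed $\epsilon>0$, every guarantee with $\eta<\infty$ and $\delta<1$ fails on large enough campaigns.

## 6 Revisiting the Hypotheses

Our examples use $\ell=1$, with $\mathit{close}(v,x)=1$ if $v=x$ and $0$ otherwise. Each user receives one impression. User $x$ converts with probability $2/3$ on ad $x$ and $1/3$ on ad $1-x$. Attribution gives one unit per conversion to an ad chosen uniformly from the distinct ads in the history. These functions are useful with $\alpha_e=1/3$ and $\alpha_a=1/2$. Let $\mathcal D_b$ put mass $3/4$ on $b$.

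**The test must be informative, and the reporting threshold is optimal.** Run one campaign containing both ads, with uniform targeting. Let $f_s$ accept with probability $\frac12+c$ if $d_1>d_0$ and $\frac12-c$ otherwise. Let $f_r$ ignore its input and return $(0,1)$ or $(1,0)$ at random. This report is perfectly private, and it satisfies (4) whenever $\alpha_r>c$.

Taking $c=0$ shows that the conditions of Section 5.1 alone do not imply leakage.

Next, given $0<p<1$ and $\alpha_r>p/2$, choose $p/2<c<\min(\alpha_r,1/2)$. Under $\mathcal D_b$, ads $b$ and $1-b$ collect conversions at rates $7/24$ and $5/24$ per user. By the law of large numbers, $\mathsf{Adv}(\mathcal M_0)\to2c>p$. So Theorem 1 fails for every $\alpha_r>p/2$.

**Advantage need not transfer across several campaigns.** Register two campaigns, aiming ad $a$ at audience $1-a$. Non-private targeting always selects the campaign whose audience matches the user. Private targeting does so with probability $2/3$. Both satisfy (2).

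Under $\mathcal D_b$, the non-private conversion rates of ads $b$ and $1-b$ are $1/12$ and $1/4$. The test of Section 5.3 therefore has advantage tending to $1$, while Laplace reporting has $\alpha_r\to0$. In the private ecosystem, however, each ad has rate $2/9$ for every user, so the report is independent of $X$.

The first lemma of [7] is stated for any collection of active ads and places no bound on $\alpha_r$. These examples show that it does not hold in that generality, and we do not reprove its sample-size formula. The theorem of [7] concerns a given campaign and does not need that formula. In that setting Lemma 2 gives advantage above $8/15$ at the original size whenever $p=2/3$ and $\alpha_r\le1/15$.

**A fixed campaign size cannot exclude all privacy parameters.** In the Laplace example, any two raw score vectors are within $\ell_1$-distance $2n$. The report is therefore $(n\epsilon,0)$-attribute private, so some restriction on $(\eta,\delta)$ in Theorem 1 is unavoidable.

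## 7 Conclusion

The conflict between useful advertising and attribute privacy follows from the definitions by conditioning and the triangle inequality. Utility keeps the advertiser's advantage above $p-2\alpha_r$, while privacy for one varying attribute holds it to at most $3\tau$. Since neither bound involves differential privacy, replacing it with another reporting mechanism of the same utility does not avoid the conflict.

## A Proof of Lemma 2

All entries of the campaign have the same audience $u$, and $\Delta_x(u,u)=0$. Applying (2) to two entries in both orders shows that they are equally likely to be selected. Hence every targeting call, in either ecosystem, returns a uniformly random ad of the campaign, whatever the user, site, and past.

Browsing, engagement, and attribution are the same in the two ecosystems. So for each dataset $X$, the raw scores $d$ have the same distribution in both. Averaging (4) over $d$ and $X$ gives
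$$|\varphi_{\mathcal M}(\mathcal D_b)-\varphi_{\mathcal M_0}(\mathcal D_b)|<\alpha_r\qquad(b=0,1).$$
The triangle inequality completes the proof. ∎

## B Proof of Lemma 3

Write $\varphi=\varphi_{\mathcal M}$ and $\tau=\tau(\eta,\delta)$. Let $\mathcal E_b$ be $\mathcal D_b$ conditioned on $x_i=b$. The event $S_i=bn$ says that every user has $x_i=b$. Conditioning i.i.d. users on this event conditions each of them separately and leaves them independent.

*Outer links.* Under the prior $\mathcal D_b^n$, the test's acceptance probability given $S_i=bn$ is therefore $\varphi(\mathcal E_b)$. By (1), its acceptance probability given any other count is within $\tau$ of this value. Averaging over the count,
$$|\varphi(\mathcal D_b)-\varphi(\mathcal E_b)|\le\tau\qquad(b=0,1).$$

*Middle link.* Under the prior $(\frac12\mathcal E_0+\frac12\mathcal E_1)^n$, conditioning on $S_i=0$ gives $\mathcal E_0^n$, and conditioning on $S_i=n$ gives $\mathcal E_1^n$. Both events have probability $2^{-n}>0$, so (1) gives
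$$|\varphi(\mathcal E_0)-\varphi(\mathcal E_1)|\le\tau .$$

Adding the three bounds yields $|\varphi(\mathcal D_1)-\varphi(\mathcal D_0)|\le3\tau$. ∎

## C Proof of Theorem 1

Since $p>0$, we have $\mathcal D_0\ne\mathcal D_1$. Their common support thus has at least two points, so some attribute takes both values on it. If $\mathcal M$ is $(\eta,\delta)$-attribute private for any such attribute, Lemmas 2 and 3 give
$$p-2\alpha_r<\mathsf{Adv}(\mathcal M)\le3\tau(\eta,\delta).$$
Privacy therefore fails whenever $\tau(\eta,\delta)\le(p-2\alpha_r)/3$. This includes $\eta=\delta=0$, because $\alpha_r\le p/2$. ∎

## D Proof of Theorem 4

Fix $b$ and suppose that all $n$ users have features $z_b$. For one user, condition on the past and the site. Let $t_j$ be the probability that entry $j$ is shown, and $e_j$ the probability of a conversion if it is shown.

In a content test, (2) and (3) give $t_b=t_{1-b}$ and $e_b-e_{1-b}\ge\kappa$. In an audience test, $e_b=e_{1-b}$ because the ads are identical, and (2) gives $t_b-t_{1-b}\ge\kappa$. Probabilities are at most $1$, so in both cases $\kappa\le1$ and
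$$t_{1-b}e_{1-b}\le(1-\kappa)\,t_be_b .$$
Let $q_j$ be the average of $t_je_j$ over the site, and put $s=1-\kappa/2\ge1/2$. Then $q_b\ge r$ and $q_{1-b}\le s^2q_b$.

We now use the standard Chernoff argument. Let $Z\in\{-1,0,1\}$ be this user's contribution to $d_b-d_{1-b}$. Then
$$\mathbb E[s^Z\mid\text{past}]=1-(1-s)q_b+(s^{-1}-1)q_{1-b}\le1-(1-s)^2q_b\le e^{-r\kappa^2/4}.$$
Iterating over the users and applying Markov's inequality,
$$\Pr[d_b-d_{1-b}\le L]\le s^{-L}e^{-nr\kappa^2/4}\le2^Le^{-nr\kappa^2/4}=:\beta .$$
So $f_s$ outputs $b$ on the raw scores with probability at least $1-\beta$. By (4), it outputs $b$ on the report with probability greater than $1-\beta-\alpha_r$.

Finally, let $\mathcal D$ be uniform on $\{z_0,z_1\}$, and let $i$ be an attribute on which they differ. Under $\mathcal D^n$, the events $S_i=0$ and $S_i=n$ single out the two datasets just considered. The test's acceptance probabilities on them differ by more than $1-2\alpha_r-2\beta$, so (1) gives $\tau(\eta,\delta)>1-2\alpha_r-2\beta$. ∎
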